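# Randomized Transaction Fee Mechanisms Against Small Coalitions, With and Without Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism (TFM) should be truthful for users (DSIC), immune to manipulation by the miner (MMIC), and resistant to off-chain agreements (OCAs). Gafni and Yaish ruled out non-trivial anonymous TFMs with these properties when the miner colludes with one user, provided that the mechanism is deterministic and the block holds one transaction. Chung, Roughgarden and Shi allowed randomization and any finite block, but let the miner collude with all users. We prove a common strengthening: with a finite block, unbounded values and an unbounded number of bids, every anonymous randomized DSIC, MMIC and 1-OCA-proof mechanism is trivial.

We also remove anonymity. Let $\alpha_i$ be the supremum of user $i$'s allocation probability. Let $\Phi_c(\alpha)$ be the expected sum of the $c$ largest among independent exponential variables with means $\alpha_i$. For a DSIC, MMIC and $c$-OCA-proof mechanism with block size $k$ to attain $\alpha$, the condition $\Phi_c(\alpha)\le k$ is sufficient and $\Phi_c(\alpha)\le 2k$ is necessary. The threshold is exactly $k$ for unrestricted coalitions, and also for mechanisms with no miner revenue. Finally, non-trivial anonymous mechanisms exist once both the coalition size and the number of censored bids are bounded.

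## 1 Introduction

A cryptocurrency sells the space in each *block* through a *transaction fee mechanism* (TFM). Users bid for inclusion, a *miner* assembles the block, and the protocol decides how much of each payment reaches the miner and how much is *burnt*. The miner is not trusted. It can drop bids, invent bids, and make private deals with users.

Roughgarden [Rou21] asked whether a TFM can be incentive compatible for users (DSIC) and for the miner (MMIC) while also resisting off-chain agreements (OCA-proofness). Two incomparable negative answers are known.

Gafni & Yaish [GY24] introduced *$c$-OCA-proofness*: the miner and $c$ users cannot obtain more than the joint utility of all agents under honest play. Their main result (Theorem 4.7 there) is that an anonymous, *deterministic, single-item* DSIC+MMIC+1-OCA-proof mechanism never allocates. Chung, Roughgarden & Shi [CRS24, Theorem 1.2] cover weakly symmetric randomized mechanisms and every finite block size, but require resistance to the coalition of the miner and *all* users.

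Neither theorem applies to a lottery that faces a small coalition, and there is reason to think that a lottery might help. In a deterministic single-item auction, the miner and the winner hold the entire joint utility. A lottery spreads that utility over many users, and a small coalition has to beat their total.

We settle this case as a consequence of a bound that assumes no symmetry. Call the supremum $\alpha_i$ of bidder $i$'s allocation probability its *access*. For independent mean-one exponential variables $X_i$, put
$$\Phi_c(\alpha)=\mathbb E\big[\text{sum of the $c$ largest of the numbers }\alpha_iX_i\big].$$
Throughout, the block size $k$ is finite, values are unbounded, and mechanisms may be randomized. Our results are as follows.

- **Impossibility.** An anonymous DSIC+MMIC+1-OCA-proof mechanism that accepts any number of bids is trivial (Theorem 4.5). Weak symmetry suffices. This contains the main theorem of [GY24], and Theorem 1.2 of [CRS24] for truthful mechanisms, to which they reduce the general case.

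- **A threshold without anonymity.** Every DSIC+MMIC+$c$-OCA-proof mechanism has $\Phi_c(\alpha)\le 2k$ (Theorem 4.4). Conversely, any monotone single-bidder rules with $\Phi_c(\alpha)\le k$ extend to such a mechanism (Theorem 5.3).

- **Exact cases.** With unrestricted coalitions, $\alpha$ is attainable if and only if $\sum_i\alpha_i\le k$. With zero miner revenue, it is attainable if and only if $\Phi_c(\alpha)\le k$ (Corollary 5.4).

- **A sharp rate.** For fixed $k$ and finite $c$, the largest access that $n$ named bidders can all have is $(1+o(1))\,k/(c\ln n)$, with no restriction on revenue (Corollary 5.5).

- **The role of censorship.** If the miner and $c$ bidders can omit at most $d$ other bids, with $c$ and $d$ finite, then non-trivial anonymous mechanisms exist for any number of bidders. We determine their best access within a factor of 6 (Theorem 6.2).

The constructions are in the model of [GY24], where the rules see every bid that is not omitted and the coins cannot be biased or foreseen. The negative results also hold in the model of [CRS24], where the chain sees only the block.

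### 1.1 Technical Overview

We first determine what a coalition can get. Any $c$ bidders can approach their access levels *simultaneously* by bidding high when no one else is present (Lemma 3.3). The miner can arrange this by omitting everyone else. At large values, the honest joint utility must therefore be roughly at least the sum of the $c$ largest numbers $\alpha_iv_i$.

We test this requirement on exponentially distributed values of mean $T$. The bidders' expected utilities then sum to at most about $kT$, as in the theory of money burning [HR08]. The difficulty is the miner's share of the joint utility, because the zero-revenue argument of [GY24] relies on determinism.

We bound that share in two steps. First, we find a profile whose bids are all far above $T$ but whose revenue is far below $T$ (Lemma 4.1). We then lower a growing random subset of these bids to exponential values. By MMIC, lowering a bid raises revenue by at most the lowered bid's payment. By DSIC, that payment is controlled by the probability with which the bidder won *before* the change. These probabilities sum to at most $k$, so the revenue bound is independent of the number of bidders (Lemma 4.3).

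The same exponential variables give the converse. A bidder's share in a group is its probability of finishing among the top $c$ in a race between the variables $\alpha_iX_i$. Memorylessness makes the resulting allocation probabilities telescope to at most $\Phi_c(\alpha)$, whatever the order of the bids.

### 1.2 Related Work

#### Transaction Fee Mechanisms

The closest works are [GY24] and [CRS24]. For randomized mechanisms, [GY24] proves an efficiency bound of $0.842$ and rules out special classes, in each case assuming unrestricted coalitions. Its appendix shows that a deterministic single-item mechanism without anonymity can serve only one designated bidder. Deterministic multi-item OCA-proof mechanisms are characterized in [GY22].

Theorem 1.1 of [CRS24] concerns a variant of OCA-proofness whose reference bids may be untruthful. We do not treat that variant. Ferreira, Gafni & Resnick [FGR24] weaken collusion resistance differently, by requiring the collusion itself to be incentive compatible.

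#### Small Coalitions

Chung & Shi [CS23] prove a randomized finite-block impossibility for one colluding user under *side-contract-proofness* (SCP). That notion compares a coalition with its *own* honest utility, and is strictly stronger than OCA-proofness [GY24]. Tang & Zhang [TZ23] present such an impossibility under the name "1-OCA-proof". Their property is not the one studied here: it forces zero revenue together with DSIC alone, whereas the second-price auction is DSIC and OCA-proof in our sense.

Gafni [Gaf25] shows that 2-SCP is equivalent to SCP under a tie-breaking assumption. The randomized $c$-OCA hierarchy, in contrast, is strict at every level (Corollary 5.6). The same paper lists as open the case of randomized mechanisms whose colluders cannot see the coins. Theorem 4.5 covers that case. Shi, Chung & Wu [SCW23] study SCP when cryptography prevents the miner from omitting bids.

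#### Money Burning and Cost Sharing

The use of exponential values to separate bidder utility from welfare is due to Hartline & Roughgarden [HR08]. Applying Myerson's argument to a coalition's utility appears in [CS23, GY24]. Our construction divides utility level by level, as in the serial cost sharing of Moulin & Shenker [MS92]. Its telescoping identity is in the spirit of the weighted potential of Hart & Mas-Colell [HM89].

## 2 Model and Preliminaries

We use the model of [GY24], with the named bidders of its appendix and any integer block size $k\ge1$. Three routine proofs are deferred to Appendix A.

### 2.1 Transaction Fee Mechanisms

Let $N$ be a finite or countably infinite set of identities. A *profile* $\mathbf b$ assigns a bid $b_i\in[0,\infty)$ to each member of a finite subset of $N$. We write $\mathbf b_{-i}$ for the profile with $i$ removed, and $\lambda\mathbf 1_S$ for the profile in which exactly the members of $S$ are present and each bids $\lambda$.

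**Definition 2.1 (Mechanism).** A mechanism specifies allocation probabilities $a_i(\mathbf b)\in[0,1]$, expected payments $p_i(\mathbf b)$ and expected burns $\beta_i(\mathbf b)$. All three are zero for absent identities, and
$$\sum_i a_i(\mathbf b)\le k,\qquad 0\le\beta_i(\mathbf b)\le p_i(\mathbf b)\le b_i\,a_i(\mathbf b).$$
The mechanism is *trivial* if it never allocates. It is *anonymous* if its rules commute with permutations of $N$. It is *weakly symmetric* if it uses identities only to break ties between equal bids [CRS24].

Every such allocation vector is realized by a lottery over sets of at most $k$ bids. We assume symmetry only where we say so.

Let $B(\mathbf b)=\sum_i\beta_i(\mathbf b)$ be the total burn. Under honest play, the miner's revenue, bidder $i$'s utility and the joint utility are
$$R(\mathbf b)=\sum_ip_i(\mathbf b)-B(\mathbf b),\qquad u_i(\mathbf b)=b_ia_i(\mathbf b)-p_i(\mathbf b),$$
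$$W(\mathbf b)=R(\mathbf b)+\sum_iu_i(\mathbf b)=\sum_ib_ia_i(\mathbf b)-B(\mathbf b).$$

**Definition 2.2 (Access).** The access of $i$ is $\alpha_i=\sup_{\mathbf b}a_i(\mathbf b)$.

For $c\in\{1,2,\dots,\infty\}$, let $\operatorname{top}_c$ denote the sum of the $c$ largest entries of a vector, or of all its entries if there are fewer than $c$. Let $(X_i)_{i\in N}$ be independent mean-one exponential variables. For $\alpha\in[0,1]^N$ and finite $S\subseteq N$, define
$$\varphi(S)=\mathbb E\operatorname{top}_c\big((\alpha_iX_i)_{i\in S}\big),\qquad \Phi_c(\alpha)=\sup_S\varphi(S).$$
If $c\ge|N|$, then $\Phi_c(\alpha)=\sum_i\alpha_i$.

Let $H_n$ be the $n$-th harmonic number. The $m$-th largest of $n$ independent mean-one exponentials has mean $H_n-H_{m-1}$. Hence, if $|S|=n\ge c$ and $\alpha_i=\gamma$ on $S$, then
$$\varphi(S)=\gamma\,c\,(1+H_n-H_c).\tag{1}$$

### 2.2 The TFM Desiderata

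Let $\mathbf v$ be a profile of true values on a set $I$. In a *deviation* by the miner and a set $C\subseteq I$, the members of $C$ may change their bids. The miner may omit any real bids and add fake bids under identities outside $I$. As in the proofs of [GY24], an omitted bid is removed from the profile.

If the resulting profile is $\mathbf b$ and its fake identities form the set $F$, the miner gets $R(\mathbf b)-\sum_{j\in F}p_j(\mathbf b)$. A real bidder $i$ gets $v_ia_i(\mathbf b)-p_i(\mathbf b)$. These are expected utilities, so deviations use no knowledge of the coins.

**Definition 2.3 (DSIC).** For every $i$, $v_i$ and $\mathbf b_{-i}$, the bid $b_i=v_i$ weakly maximizes $v_ia_i(\mathbf b)-p_i(\mathbf b)$.

**Definition 2.4 (MMIC).** For every $\mathbf v$, no deviation with $C=\emptyset$ gives the miner more than $R(\mathbf v)$.

**Definition 2.5 ($c$-OCA-proofness [GY24]).** For every $\mathbf v$ and every deviation with $|C|\le c$, the utilities of the miner and the members of $C$ sum to at most $W(\mathbf v)$. For $c=\infty$ we say *OCA-proof*.

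**Remark 2.6.** A truthful TFM in the model of [CRS24] induces a mechanism as above, by taking expectations under its honest inclusion rule. Their miner can carry out each of our deviations by running that rule on the modified profile. Their user and miner incentive conditions therefore imply DSIC and MMIC. Their "global SCP" implies OCA-proofness, because truthful bidders outside $C$ have non-negative utility. Our negative results thus apply in their model.

## 3 Understanding Small Coalitions

### 3.1 Consequences of Incentive Compatibility

When a bidder and the other bids are fixed, we write $a(t)$, $p(t)$ and $u(t)$ for that bidder's allocation, payment and truthful utility at bid $t$.

**Fact 3.1 (Myerson [Mye81]).** A mechanism is DSIC if and only if each such $a$ is non-decreasing and $u(t)=\int_0^ta(s)\,ds$.

A bidder with value $t$ does not gain by bidding $s$, so DSIC also gives
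$$p(t)\le p(s)+t\big(a(t)-a(s)\big)\le s+t\big(a(t)-a(s)\big).\tag{2}$$

We use MMIC only through the next claim. Its second inequality is the fake-bid argument of [GY24, Claim 5.11].

**Claim 3.2.** In an MMIC mechanism, every bidder $i$ in a profile $\mathbf b$ satisfies
$$R(\mathbf b_{-i})\le R(\mathbf b)\le R(\mathbf b_{-i})+p_i(\mathbf b).\tag{3}$$

*Proof.* At the true profile $\mathbf b$, the miner may omit $b_i$. At the true profile $\mathbf b_{-i}$, it may add $b_i$ as a fake bid. If $\mathbf b_{-i}$ is empty, both inequalities already follow from Definition 2.1. ∎

### 3.2 What a Coalition Can Obtain

**Lemma 3.3.** Consider a DSIC+MMIC+$c$-OCA-proof mechanism and a finite set $S$ with $|S|\le c$. Then $a_i(\lambda\mathbf 1_S)\to\alpha_i$ as $\lambda\to\infty$, for every $i\in S$. In particular, $\sum_{i\in S}\alpha_i\le k$.

*Proof.* Suppose that the real bidders are exactly $S$. Together with the miner they can produce any profile $\mathbf b$: members of $S$ re-bid or are omitted, and all other bids are faked. Thus, for every $\mathbf v$ on $S$ and every $\mathbf b$,
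$$W(\mathbf v)\ge\sum_{i\in S}v_ia_i(\mathbf b)-B(\mathbf b).\tag{4}$$

Let $A_S=\sup_{\mathbf b}\sum_{i\in S}a_i(\mathbf b)$. By (4), $\liminf_{\lambda\to\infty} W(\lambda\mathbf 1_S)/\lambda\ge A_S$. On the other hand, $W(\lambda\mathbf 1_S)=\lambda\sum_ia_i(\lambda\mathbf 1_S)-B(\lambda\mathbf 1_S)$, where the sum is at most $A_S$ and the burn is non-negative. Therefore
$$W(\lambda\mathbf 1_S)=\lambda A_S+o(\lambda),\qquad B(\lambda\mathbf 1_S)=o(\lambda),\qquad \sum_{i\in S}a_i(\lambda\mathbf 1_S)\to A_S.\tag{5}$$

We next show by induction on $|S|$ that all payments at $\lambda\mathbf 1_S$ are $o(\lambda)$. For one bidder, (2) gives $\limsup p(\lambda)/\lambda\le\sup_ta(t)-a(s)$ for every $s$, and we let $s\to\infty$. For $|S|\ge2$ and $j\in S$, (3), (5) and the induction hypothesis give
$$\sum_{i\ne j}p_i(\lambda\mathbf 1_S)\le R(\lambda\mathbf 1_{S\setminus j})+B(\lambda\mathbf 1_S)=o(\lambda).$$
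Two different choices of $j$ cover all the bidders. It follows that
$$\sum_{i\in S}u_i(\lambda\mathbf 1_S)=\lambda A_S+o(\lambda).\tag{6}$$

Now let $|S|\ge2$, fix $i\in S$, and fix the other bids at $\lambda\mathbf 1_{S\setminus i}$. Let $g(t)=W(t,\lambda\mathbf 1_{S\setminus i})$. Applying (4) in both directions yields, for $s<t$,
$$(t-s)\,a(s)\le g(t)-g(s)\le(t-s)\,a(t).$$
Hence $g(\lambda)-g(0)=\int_0^\lambda a(t)\,dt=u_i(\lambda\mathbf 1_S)$.

Moreover, $W(\lambda\mathbf 1_{S\setminus i})\le g(0)\le\lambda A_{S\setminus i}$. The first inequality is (4), and the second follows from the definition of $A_{S\setminus i}$. By (5),
$$u_i(\lambda\mathbf 1_S)=\lambda\,(A_S-A_{S\setminus i})+o(\lambda).$$
Summing over $i$ and comparing with (6) gives
$$(|S|-1)A_S=\sum_{i\in S}A_{S\setminus i}.$$
Since $A_{\{i\}}=\alpha_i$, induction shows that $A_S=\sum_{i\in S}\alpha_i$. The lemma follows from the last part of (5), because $a_i\le\alpha_i$ for each $i$. ∎

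**Corollary 3.4.** Consider a DSIC+MMIC+$c$-OCA-proof mechanism. For every finite $I\subseteq N$ and $\varepsilon\in(0,1)$ there is a constant $K\ge0$ such that every profile $\mathbf v$ on a subset $J\subseteq I$ satisfies
$$W(\mathbf v)\ge(1-\varepsilon)\operatorname{top}_c\big((\alpha_iv_i)_{i\in J}\big)-K.$$

*Proof.* For each $S\subseteq I$ with $|S|\le c$, Lemma 3.3 provides $\lambda_S$ such that $a_i(\lambda_S\mathbf 1_S)\ge(1-\varepsilon)\alpha_i$ for all $i\in S$. Let $K=\max_SB(\lambda_S\mathbf 1_S)$.

Given $\mathbf v$, let $S$ consist of the $\min(c,|J|)$ bidders with the largest $\alpha_iv_i$. They bid $\lambda_S$ and the miner omits everyone else. The coalition obtains at least $(1-\varepsilon)\sum_{i\in S}\alpha_iv_i-K$, which cannot exceed $W(\mathbf v)$. ∎

## 4 Randomized $c$-OCA-proof Mechanisms

We now bound the joint utility from above. The starting point is a profile with high bids and little revenue.

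**Lemma 4.1.** Consider a DSIC+MMIC mechanism. For every finite $I\subseteq N$, $L\ge1$, $\varepsilon\in(0,1)$ and $T_0>0$, there are $T\ge T_0$ and a profile $\mathbf h$ on $I$ such that
$$h_i\ge LT\ \text{ for all }i\in I,\qquad R(\mathbf h)\le\varepsilon T.$$

*Proof.* We use induction on $|I|$, for all values of the other parameters at once. For $I=\emptyset$, take $T=T_0$.

Otherwise fix $j\in I$, and put $q=4L/\varepsilon$ and $M=\lceil q\rceil$. Apply the induction hypothesis to $I\setminus j$ with parameters $q^ML$, $\varepsilon/2$ and $T_0$. It gives $T'\ge T_0$ and a profile $\mathbf h'$ whose bids are at least $q^MLT'$ and whose revenue is at most $\varepsilon T'/2$.

Let $a$ and $p$ be bidder $j$'s allocation and payment against $\mathbf h'$. Set $T_m=q^mT'$ and $s_m=\varepsilon T_m/4$, so that $s_{m+1}=LT_m$. The $M$ increments $a(s_{m+1})-a(s_m)$, for $0\le m<M$, sum to at most 1. One of them is therefore at most $1/q$. For this $m$, let $T=T_m$. By (2),
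$$p(LT)\le s_m+\frac{LT}{q}=\frac{\varepsilon T}{2}.$$

Extend $\mathbf h'$ by $h_j=LT$. All bids are at least $LT$, since $T\le q^MT'$. By (3), $R(\mathbf h)\le\varepsilon T'/2+\varepsilon T/2\le\varepsilon T$. ∎

We use exponential values rounded to a finite grid, so that no measurability assumption on the mechanism is needed. For an integer $L\ge1$, let
$$Y_i=\min\big(\lfloor LX_i\rfloor/L,\ L\big),\qquad \kappa_L=\frac{1}{L(1-e^{-1/L})}.$$
Then $Y_i\le X_i$. As $L\to\infty$, we have $Y_i\to X_i$ and $\kappa_L\to1$. The next claim is proved in Appendix A.

**Claim 4.2.** In a DSIC mechanism, fix a bidder $i$, the other bids, and $T>0$. Then
$$\mathbb E\,u(TY_i)\le\kappa_LT\;\mathbb E\,a(TY_i),\qquad \mathbb E\,p(TY_i)\le\frac Te\,a(LT).$$

**Lemma 4.3.** Consider a DSIC+MMIC+$c$-OCA-proof mechanism, a finite set $I\subseteq N$, and $\theta\in(0,1)$. Let $J_\theta$ contain each member of $I$ independently with probability $\theta$. Then
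$$\mathbb E\,\varphi(J_\theta)\le k\Big(1+\frac1e\ln\frac1{1-\theta}\Big).$$
If the miner's revenue is identically zero, then $\varphi(I)\le k$.

*Proof.* Fix an integer $L\ge1$ and $\varepsilon\in(0,1)$. Take $K$ from Corollary 3.4. Then take $T$ and $\mathbf h$ from Lemma 4.1, with $T$ large enough that $K\le\varepsilon T$.

For $s\in[0,1)$, draw $J_s$ independently of the $X_i$, and define a random profile $\mathbf z^s$ on $I$ by
$$z^s_i=\begin{cases}TY_i,& i\in J_s,\\ h_i,& i\notin J_s.\end{cases}$$
Let $f(s)=\mathbb E\,R(\mathbf z^s)$. This is a polynomial in $s$, and $f(0)=R(\mathbf h)\le\varepsilon T$. The expectation is multilinear in the individual inclusion probabilities, so
$$f'(s)=\sum_{i\in I}\mathbb E\big[R(TY_i,\mathbf z^s_{-i})-R(h_i,\mathbf z^s_{-i})\big].$$

The two inequalities in (3) give
$$R(TY_i,\mathbf z^s_{-i})\le R(\mathbf z^s_{-i})+p_i(TY_i,\mathbf z^s_{-i})\le R(h_i,\mathbf z^s_{-i})+p_i(TY_i,\mathbf z^s_{-i}).$$
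Apply Claim 4.2 conditionally on $\mathbf z^s_{-i}$. Since $h_i\ge LT$ and allocations are monotone,
$$f'(s)\le\frac Te\sum_{i\in I}\mathbb E\,a_i(h_i,\mathbf z^s_{-i}).$$
The event $i\notin J_s$ has probability $1-s$ and is independent of $\mathbf z^s_{-i}$. Hence
$$(1-s)\sum_{i\in I}\mathbb E\,a_i(h_i,\mathbf z^s_{-i})=\mathbb E\sum_{i\in I\setminus J_s}a_i(\mathbf z^s)\le k.$$
Thus $f'(s)\le kT/(e(1-s))$.

Now let $\mathbf v=(TY_i)_{i\in J_\theta}$. This profile is obtained from $\mathbf z^\theta$ by removing bids, so $R(\mathbf v)\le R(\mathbf z^\theta)$ by (3). Integrating the bound on $f'$ yields
$$\mathbb E\,R(\mathbf v)\le f(\theta)\le\varepsilon T+\frac{kT}{e}\ln\frac1{1-\theta}.\tag{7}$$
Applying Claim 4.2 to each bidder, conditionally on $J_\theta$ and the other bids, gives
$$\mathbb E\sum_iu_i(\mathbf v)\le\kappa_LT\;\mathbb E\sum_ia_i(\mathbf v)\le\kappa_LkT.\tag{8}$$

The sum of (7) and (8) bounds $\mathbb E\,W(\mathbf v)$ from above, and Corollary 3.4 bounds it from below. After dividing by $T$, we obtain
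$$(1-\varepsilon)\,\mathbb E\operatorname{top}_c\big((\alpha_iY_i)_{i\in J_\theta}\big)\le\kappa_Lk+\frac ke\ln\frac1{1-\theta}+2\varepsilon.$$
Let $\varepsilon\to0$ and then $L\to\infty$. Dominated convergence gives the first statement.

If $R\equiv0$, take $\mathbf v=(TY_i)_{i\in I}$ instead. Then (8) alone bounds $\mathbb E\,W(\mathbf v)$, and the same limits give $\varphi(I)\le k$. ∎

**Theorem 4.4.** Every DSIC+MMIC+$c$-OCA-proof mechanism with block size $k$, anonymous or not, satisfies $\Phi_c(\alpha)\le2k$. If $c\ge|N|$, or if the miner's revenue is identically zero, then $\Phi_c(\alpha)\le k$.

*Proof.* Fix a finite set $I$. Given the $X_i$, each entry counted in $\operatorname{top}_c((\alpha_iX_i)_{i\in I})$ survives in $J_\theta$ with probability $\theta$. Hence $\mathbb E\,\varphi(J_\theta)\ge\theta\,\varphi(I)$. Lemma 4.3 with $\theta=4/5$ gives
$$\varphi(I)\le\frac54\Big(1+\frac{\ln5}{e}\Big)k<2k.\tag{9}$$
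Take the supremum over $I$. The two sharper bounds follow from Lemma 3.3 and from the last statement of Lemma 4.3, respectively. ∎

The impossibility now follows by giving infinitely many identities the same access.

**Theorem 4.5.** Let $N$ be infinite and let the block size be finite. Every anonymous or weakly symmetric, possibly randomized, DSIC+MMIC+1-OCA-proof mechanism is trivial.

*Proof.* Take any profile containing $i$, and raise $b_i$ until it differs from all other bids. By monotonicity, $a_i$ does not decrease. Relabel the identities so that $j$ holds this bid. The bid is untied, so its allocation probability is unchanged. Thus $\alpha_j\ge\alpha_i$ for all $i$ and $j$, and all identities have the same access $\gamma$.

By (1) and Theorem 4.4 with $c=1$, we have $\gamma H_n\le2k$ for every $n$. Hence $\gamma=0$. ∎

## 5 Non-anonymous Randomized Mechanisms

We turn to the converse of Theorem 4.4. For each identity $i$, fix a non-decreasing function $x_i:[0,\infty)\to[0,1]$, which is to be its allocation rule when it bids alone. Put
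$$\alpha_i=\sup_tx_i(t),\qquad U_i(v)=\int_0^vx_i(t)\,dt.$$
Identities with $\alpha_i=0$ will receive nothing, pay nothing, and have their bids ignored. We leave them out of the notation.

For a finite set $S$ and $i\in S$, let $y_i(S)$ be the probability that $\alpha_iX_i$ is among the $c$ largest of $(\alpha_jX_j)_{j\in S}$. Ties have probability zero. The following properties are proved in Appendix A.

**Claim 5.1.** The shares $y_i(S)$ satisfy:

1. $y_i(\{i\})=1$, and $y_i(S)$ does not increase when $S$ grows;
2. $\sum_{i\in S}y_i(S)=\min(c,|S|)$;
3. $\alpha_iy_i(S)=\varphi(S)-\varphi(S\setminus i)$.

**Definition 5.2 (Race auction).** Give each bidder the score $w_i=U_i(b_i)$. Sort the bidders by decreasing score, breaking ties by a fixed order on $N$. Let $P_i$ consist of $i$ and all bidders before it, and define
$$G_i(w)=\int_0^wy_i\big(\{i\}\cup\{j\ne i:w_j>t\}\big)\,dt.$$

- **Allocation rule:** $a_i(\mathbf b)=x_i(b_i)\,y_i(P_i)$.
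- **Payment rule:** $p_i(\mathbf b)=b_ia_i(\mathbf b)-G_i(w_i)$.
- **Burning rule:** $\beta_i(\mathbf b)=p_i(\mathbf b)$.

**Theorem 5.3.** If $\Phi_c(\alpha)\le k$, the race auction is a DSIC+MMIC+$c$-OCA-proof mechanism with block size $k$ and zero miner revenue. Its single-bidder rules are the functions $x_i$, and its access vector is $\alpha$.

*Proof.* *Feasibility and access.* Let $I$ be the set of bidders present. The sets $P_i$ are the successive prefixes of an ordering of $I$. By Claim 5.1(3),
$$\sum_{i\in I}a_i(\mathbf b)\le\sum_{i\in I}\big(\varphi(P_i)-\varphi(P_i\setminus i)\big)=\varphi(I)\le k.$$
Also $a_i(\mathbf b)\le x_i(b_i)$, with equality when $i$ bids alone. This gives the single-bidder rules and the access vector.

*DSIC.* By Claim 5.1(1), the integrand defining $G_i$ is at most $y_i(P_i)$ for $t<w_i$, and at least $y_i(P_i)$ for $t\ge w_i$. Monotonicity of $x_i$ gives $U_i(v)-w_i\ge x_i(b_i)(v-b_i)$. So for every $v\ge0$,
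$$\begin{aligned}G_i(U_i(v))&\ge G_i(w_i)+y_i(P_i)\big(U_i(v)-w_i\big)\\&\ge G_i(w_i)+a_i(\mathbf b)(v-b_i)\\&=v\,a_i(\mathbf b)-p_i(\mathbf b).\end{aligned}\tag{10}$$
The left side does not depend on $b_i$, and equality holds for $b_i=v$. This proves DSIC. Taking $v=0$ shows that $p_i\ge0$, and $G_i\ge0$ shows that $p_i\le b_ia_i$.

*MMIC.* All payments are burnt. The miner gets zero under honest play and at most zero under any deviation.

*$c$-OCA-proofness.* At a truthful profile $\mathbf v$, let $S_t=\{j:U_j(v_j)>t\}$. By Claim 5.1(2),
$$W(\mathbf v)=\sum_iG_i(U_i(v_i))=\int_0^\infty\sum_{i\in S_t}y_i(S_t)\,dt=\int_0^\infty\min(c,|S_t|)\,dt=\operatorname{top}_c\big((U_i(v_i))_i\big).$$
After any deviation, (10) and the bound $G_i(w)\le w$ show that a member $i$ gets at most $U_i(v_i)$. The miner gets at most zero. A coalition with $|C|\le c$ therefore gets at most $\sum_{i\in C}U_i(v_i)\le W(\mathbf v)$. ∎

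Theorems 4.4 and 5.3 together give two exact characterizations.

**Corollary 5.4.** Let $\alpha\in[0,1]^N$ and let the block size be $k$.

1. Some DSIC+MMIC+OCA-proof mechanism has access $\alpha$ if and only if $\sum_i\alpha_i\le k$.
2. Some zero-revenue DSIC+MMIC+$c$-OCA-proof mechanism has access $\alpha$ if and only if $\Phi_c(\alpha)\le k$.

The factor of two also disappears when many bidders must all be served.

**Corollary 5.5.** Fix $k$ and a finite $c$. Let $\gamma_n$ be the supremum of those $\gamma$ for which some DSIC+MMIC+$c$-OCA-proof mechanism gives access at least $\gamma$ to $n$ identities. Then
$$\gamma_n=(1+o(1))\,\frac{k}{c\ln n}\qquad\text{as }n\to\infty.$$

*Proof.* For $n\ge c$, Theorem 5.3 and (1) give $\gamma_n\ge\min\{1,\ k/(c(1+H_n-H_c))\}$.

For the upper bound, let $I$ consist of $n$ identities with access at least $\gamma$, and fix $\theta\in(0,1)$. With probability tending to one, $|J_\theta|\ge\theta n/2$. By (1) and the monotonicity of $\varphi$ in $\alpha$, we have $\mathbb E\,\varphi(J_\theta)\ge(1-o(1))\,\gamma c\ln n$, where the error term depends only on $n$, $c$ and $\theta$. Lemma 4.3 gives
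$$\limsup_{n\to\infty}\ \gamma_n\,c\ln n\le k\Big(1+\frac1e\ln\frac1{1-\theta}\Big).$$
Now let $\theta\to0$. ∎

**Corollary 5.6.** Let $k=1$, let $c$ be finite, and let $|N|\ge c+1$. Some DSIC+MMIC+$c$-OCA-proof mechanism is not $(c+1)$-OCA-proof.

*Proof.* Give $c+1$ identities access $\gamma=\big(c+\frac c{c+1}\big)^{-1}$, and give the others access zero. By (1), $\Phi_c(\alpha)=1$, so Theorem 5.3 applies. Since $(c+1)\gamma>1$, Lemma 3.3 rules out $(c+1)$-OCA-proofness. ∎

**Example 5.7.** Let $k=c=1$, $N=\{1,2,\dots\}$ and $\alpha_i=1/(3\ln(i+2))$. By a union bound,
$$\mathbb E\sup_i\frac{X_i}{\ln(i+2)}\le2+\int_2^\infty\sum_{m\ge3}m^{-t}\,dt=2+\sum_{m\ge3}\frac1{m^2\ln m}<3.$$
Thus $\Phi_1(\alpha)<1$, and this access vector is attainable against one colluder. Its entries have an infinite sum, whereas full OCA-proofness allows a sum of at most one.

## 6 Anonymous Mechanisms with Limited Censorship

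The collusion behind Theorem 4.5 involves only one bidder, but it omits many bids. We show that this is unavoidable.

**Definition 6.1.** For integers $c\ge1$ and $d\ge0$, a mechanism is *$(c,d)$-OCA-proof* if the condition of Definition 2.5 holds for all deviations that omit at most $d$ bids of bidders outside $C$. The MMIC requirement is unchanged.

**Theorem 6.2.** Let $N$ be infinite and put $\Gamma=1+H_{c+d}-H_c$. Every anonymous DSIC+MMIC+$(c,d)$-OCA-proof mechanism with block size $k$ has access at most $\min\{1,\ 2k/(c\Gamma)\}$. There is such a mechanism with access
$$\gamma=\min\Big\{1,\ \frac{k}{c(\Gamma+2)}\Big\}.$$

*Proof.* Put $D=c+d$.

*Upper bound.* The proof of Lemma 3.3 uses only coalitions that contain every real bidder. For $|I|=D$, the deviation in Corollary 3.4 omits at most $d$ outsiders. These are the only uses of OCA-proofness in the proof of (9). So (9) holds for $|I|=D$, and (1) gives the bound.

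*Construction.* Write $s^+=\max(s,0)$. For $m\ge1$, let
$$g_m=2^{-(m-3D)^+/D},\qquad r_m=\gamma\,g_m\min(1,c/m).$$
The sequence $r_m$ is non-increasing, and $r_1=\gamma$. Appendix A verifies that
$$\sum_{m\ge1}r_m\le k,\qquad r_{1+(m-D)^+}\le\gamma\,g_m\quad\text{for all }m\ge1.\tag{11}$$

Allocate to the $m$-th highest bid with probability $r_m$, ordering ties uniformly at random. Charge the payments determined by Fact 3.1 and burn them all. This mechanism is feasible, anonymous, DSIC and MMIC, and has access $\gamma$. A truthful bidder's utility is
$$\int_0^{v_i}r_{1+|\{j\ne i:\ b_j>t\}|}\,dt.$$

For a true profile $\mathbf v$, let $m(t)=|\{j:v_j>t\}|$. Integrating over those $t\ge0$ with $m(t)\ge1$, we get
$$W(\mathbf v)=\int m(t)\,r_{m(t)}\,dt=\int\min(c,m(t))\,\gamma\,g_{m(t)}\,dt.$$

After a permitted deviation, at least $(m(t)-D)^+$ outsiders' bids above $t$ remain. By DSIC, a member $i$ gets at most $\int_0^{v_i}r_{1+(m(t)-D)^+}\,dt$. At most $\min(c,m(t))$ members have value above $t$, and the miner gets at most zero. The coalition therefore gets at most
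$$\int\min(c,m(t))\,r_{1+(m(t)-D)^+}\,dt,$$
which is at most $W(\mathbf v)$ by (11). ∎

## 7 Discussion

The impossibility of [GY24] needs neither determinism nor a single-item block, and one colluding bidder is still enough. Without anonymity, coalition size matters a great deal. For fixed $k$, the access available to each of $n$ named bidders is about $k/\ln n$ against one colluder, and $\min(1,k/n)$ against unrestricted coalitions.

The non-anonymous characterization is not exact in general. For $c<|N|$, we do not know whether positive miner revenue can support an access vector with $k<\Phi_c(\alpha)\le2k$. Corollary 5.5 shows that revenue gives no first-order gain when many bidders need the same access.

Our negative results use arbitrarily large values, so they do not address a fixed cap on values. Our constructions need trusted randomness and rules that can read more than $k$ bids, and the race auction also needs each real transaction to be tied to an identity. We leave open whether the same access is attainable when payments may depend only on the bids in the block.

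## A Missing Proofs

**Proof of Claim 4.2.** Let $t_\ell=\ell/L$ for $0\le\ell\le L^2$. Then
$$\Pr[Y_i\ge t_\ell]=e^{-t_\ell},\qquad \Pr[Y_i=t_\ell]\ge(1-e^{-1/L})\,e^{-t_\ell}.$$
By Fact 3.1, $u(Tt_j)\le\frac TL\sum_{\ell=1}^ja(Tt_\ell)$. Taking expectations,
$$\mathbb E\,u(TY_i)\le\frac TL\sum_{\ell=1}^{L^2}e^{-t_\ell}a(Tt_\ell)\le\kappa_LT\;\mathbb E\,a(TY_i).$$

Since $p(0)=0$, the first inequality in (2) gives $p(Tt_j)\le T\sum_{\ell=1}^jt_\ell\big(a(Tt_\ell)-a(Tt_{\ell-1})\big)$. The increments are non-negative and $te^{-t}\le1/e$, so
$$\mathbb E\,p(TY_i)\le T\sum_{\ell=1}^{L^2}t_\ell e^{-t_\ell}\big(a(Tt_\ell)-a(Tt_{\ell-1})\big)\le\frac Te\,a(LT).$$
∎

**Proof of Claim 5.1.** A lone entry is the largest, and adding entries cannot improve an entry's rank. This proves (1). Almost surely, exactly $\min(c,|S|)$ entries are among the $c$ largest, which proves (2).

For (3), let $\tau$ be the $c$-th largest of $(\alpha_jX_j)_{j\in S\setminus i}$, or zero if there are fewer than $c$ such entries. Adding $i$ increases $\operatorname{top}_c$ by $(\alpha_iX_i-\tau)^+$. Since $X_i$ is independent of $\tau$,
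$$\varphi(S)-\varphi(S\setminus i)=\mathbb E\,(\alpha_iX_i-\tau)^+=\alpha_i\,\mathbb E\,e^{-\tau/\alpha_i}=\alpha_i\Pr[\alpha_iX_i>\tau]=\alpha_iy_i(S).$$
∎

**Proof of (11).** We have $H_{3D}-H_D\le\ln3$ and $\sum_{j\ge1}2^{-j/D}\le D/\ln2$. Splitting the sum at $m=3D$ gives
$$\sum_{m\ge1}r_m\le\gamma c\,(1+H_{3D}-H_c)+\frac{\gamma c}{3D}\sum_{j\ge1}2^{-j/D}\le\gamma c\Big(\Gamma+\ln3+\frac1{3\ln2}\Big)\le\gamma c\,(\Gamma+2)\le k.$$

For the second inequality, if $m\le3D$ then $g_m=1$, and every $r_j$ is at most $\gamma$. If $m>3D$, put $m'=m-D+1$. Then $m'>2c$, so $r_{m'}\le\gamma g_{m'}/2$. Also $0\le m-m'<D$, so $g_{m'}\le2g_m$. Hence $r_{m'}\le\gamma g_m$. ∎
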